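# Certified planar matching equilibria in time nearly linear in 1/ε, for smooth twisted costs and bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how the time needed to compute an ε-matching equilibrium in the plane depends on ε. We consider the matching for teams problem with $N$ agent categories, types and qualities in the unit square, smooth uniformly twisted costs, and type measures with bounded densities. This setting includes the 2-Wasserstein barycenter problem. From the integrals of hat functions against the type measures, a randomized algorithm computes an exactly feasible allocation, exactly balanced transfers, and bounds on the optimal average cost that differ by at most ε. Its expected running time is $N^{5/2}\varepsilon^{-1}$ up to logarithmic factors. Every algorithm with this input must read order $N\varepsilon^{-1}$ integrals. No global minimization oracle, linear programming solver, or regularity of the equilibrium is assumed. The proof combines a multilevel parametrization of the transfers with a second-moment bound on the number of nearly optimal goods of an agent. It also gives the optimal power $\varepsilon^{-d/2}$ in every fixed dimension $d\ge2$.

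## 1. Introduction

In the matching for teams problem of Carlier and Ekeland [8], a team consists of one agent from each of $N$ categories and trades a good of some quality $z$. An agent of category $i$ and type $x$ pays a cost $c_i(x,z)$ and receives a transfer $\varphi_i(z)$ from the other members. Neufeld and Xiang [18] showed how to compute feasible approximate equilibria, with bounds on their sub-optimality, from finitely many moments of non-discrete type measures. We ask how fast this can be done. Our main interest is the plane, which is the quality space in all of their experiments and in applications to images.

**Assumption 1.1.** Let $N\ge2$, $d\ge2$, $\kappa,\Lambda\ge1$, and $\mathcal X=\mathcal Z=[0,1]^d$. For $i=1,\dots,N$:

- (A1) the type measure $\mu_i\in\mathcal P(\mathcal X)$ has a Lebesgue density bounded by $\kappa$;
- (A2) $c_i:\mathbb R^d\times\mathbb R^d\to\mathbb R$ has a $\Lambda$-Lipschitz gradient, and $|c_i(0,0)|+|\nabla c_i(0,0)|\le\Lambda$;
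- (A3) $|\nabla_xc_i(x,z)-\nabla_xc_i(x,z')|\ge|z-z'|/\Lambda$ for all $x\in[-1,2]^d$ and $z,z'\in\mathcal Z$.

The densities may be discontinuous, and their supports may be disconnected. Condition (A3) is a uniform twist condition.

**Definition 1.2 (ε-matching equilibrium).** Let $\nu\in\mathcal P(\mathcal Z)$, let $\gamma_i$ be a coupling of $\mu_i$ and $\nu$ for each $i$, and let $\varphi_1,\dots,\varphi_N$ be continuous with $\sum_i\varphi_i=0$. Put
$$\mathrm{cost}(\gamma)=\frac1N\sum_i\int c_i\,d\gamma_i,\qquad \mathrm{dual}(\varphi)=\frac1N\sum_i\int\min_{z\in\mathcal Z}\{c_i(x,z)-\varphi_i(z)\}\,\mu_i(dx).$$
We call $(\varphi,\gamma,\nu)$ an *ε-matching equilibrium* if $\mathrm{cost}(\gamma)-\mathrm{dual}(\varphi)\le\varepsilon$.

This is the notion of [18] for the costs $c_i/N$. The difference is the average amount that an agent could gain by choosing another good. The optimal cost $\alpha^\star$ always lies between $\mathrm{dual}(\varphi)$ and $\mathrm{cost}(\gamma)$.

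**Application 1.3 (2-Wasserstein barycenter [1]).** The costs $c_i(x,z)=|x-z|^2/2$ satisfy (A2) and (A3) with $\Lambda=2$. The measure $\nu$ of an ε-matching equilibrium then minimizes $\frac1{2N}\sum_iW_2^2(\mu_i,\cdot)$ up to ε.

As in [18], the algorithm accesses the type measures through moments. For $\ell\ge0$, let $\rho_\ell=2^{-\ell}$ and $V_\ell=\rho_\ell\mathbb Z^d\cap[0,1]^d$, and define the hat functions
$$g_{\ell,v}(z)=\prod_{k=1}^d\bigl(1-|z_k-v_k|/\rho_\ell\bigr)^+,\qquad v\in V_\ell.$$
Reading a moment $\int g_{\ell,v}\,d\mu_i$, evaluating a cost, drawing a uniform random number, and performing a real arithmetic operation (including rounding, exp and log) each take unit time.

**Theorem 1.4 (Main result).** *Let Assumption 1.1 hold and let $0<\varepsilon\le1/2$. Algorithm 3 returns an ε-matching equilibrium $(\varphi,\gamma,\nu)$ and numbers $\alpha^{\rm LB},\alpha^{\rm UB}$ with*
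$$\alpha^{\rm LB}\le\mathrm{dual}(\varphi)\le\alpha^\star\le\mathrm{cost}(\gamma)\le\alpha^{\rm UB}\le\alpha^{\rm LB}+\varepsilon .$$
*It reads at most $CN\varepsilon^{-d/2}\log^d(N/\varepsilon)$ moments, and its expected running time is at most*
$$C\,N^{(d+3)/2}\,\varepsilon^{-d/2}\log^{8+2d}(N/\varepsilon),$$
*where $C$ depends only on $d,\kappa,\Lambda$. In the plane, this is $CN^{5/2}\varepsilon^{-1}\log^{12}(N/\varepsilon)$.*

The output is always correct, and only the running time is random. Theorem 4.1 shows that the power of ε is optimal, already for barycenters.

**Corollary 1.5 (Images).** *Let $N$ probability densities on the unit square be bounded by $\kappa$ and constant on the pixels of a dyadic grid with $n\ge4$ pixels. A barycenter of objective error at most $1/n$, together with transport plans and a certificate of this error, can be computed in expected time $CN^{5/2}n\log^{12}(Nn)$.*

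**Related work.** The method of [18] needs only Lipschitz costs. In our normalization, it uses order $N\varepsilon^{-d}$ test functions. Its complexity bound is at least cubic in that number and also counts calls to a global minimization oracle.

Carlier, Oberman and Oudet [9] discretize the problem into a linear program with order $Nn^2$ variables on grids of $n$ points. For barycenters with fixed support, Dvinskikh and Tiapkin [11] obtain time $\tilde O(Nn^2/\varepsilon)$. This is $\tilde O(Nn^3)$ at the accuracy of Corollary 1.5. Sobolev gradient methods have nearly linear cost per iteration [13], but the bounds discussed in [15, Remark 3.8] require order $\varepsilon^{-2}$ iterations. For two measures on a planar grid, Jacobs and Phillips [12] compute the quadratic transport cost exactly in time $n^{3/2+o(1)}$ by minimum-cost flow. Sparse multiscale methods such as [20] are fast in experiments. We know of no published nearly linear bound at accuracy $1/n$ in the plane under (A1) alone.

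Discrete barycenters can be computed exactly in polynomial time in fixed dimension [3, 21]. The algorithm of Wärnsäter, Ringh and Karlsson [21] is the closest to our outer loop. It solves a restricted problem built from the current dual solution, and then averages the old and new dual solutions to halve the gap. Our restricted problems are different and, for fixed $N$, have nearly linear size.

Several other ingredients have precedents.

- The inner solver is a stochastic primal-dual method of the type developed in [10, 14, 23], with the square-root sampling of [2]. We prove the version that we need.
- The reassembly step combines dyadic matching [22] with dual quantization [19]. The link between second-order duality and common martingale spreads appears in [6].
- Our first-moment count uses Minty's change of variables, as in [16]. Related averaged bounds on subdifferentials appear in [7].
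- Products of polar volumes are used for polytope approximation in [4], and hierarchical search is analyzed through counts of nearly optimal points in [17].

**Contributions and outline of the paper.** Section 2 introduces a multilevel parametrization of the transfers and turns approximate solutions into exactly feasible ones. It also states the geometric estimates on which the running time rests. Section 3 presents the algorithm, Section 4 states the lower bound, and Section 5 contains the proofs.

Two limitations remain. The upper and lower bounds on the time differ in their powers of $N$. Also, Assumption 1.1 covers the barycenter experiment of [18], after rescaling, but not its two experiments with piecewise affine costs.

**Notions and notations.** The letter $C$ denotes constants that depend only on $d,\kappa,\Lambda$. Where an algorithm uses such a constant, it takes the value supplied by the proof. A *lottery* is a probability vector on a finite set of goods. For a convex function $u$, let
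$$\partial_\delta u(x)=\{p:\ u(x+y)\ge u(x)+\langle p,y\rangle-\delta\ \text{ for all }y\}.$$

Write $n_\ell=|V_\ell|$ and $\Pi_\ell F=\sum_{v\in V_\ell}F(v)g_{\ell,v}$. The operator $\Pi_\ell$ reproduces every hat function of level at most $\ell$. The lottery $(g_{\ell,v}(z))_v$ has at most $2^d$ nonzero entries, mean $z$, and total variance at most $d\rho_\ell^2/4$. Hence
$$\Pi_\ell F\le F+d\Lambda\rho_\ell^2/8\qquad\text{if }\nabla F\text{ is }\Lambda\text{-Lipschitz}.\tag{1.1}$$

## 2. Approximation of matching for teams

Throughout, Assumption 1.1 holds. Fix a level $L$ with $h:=\rho_L\le1/(2d)$, and put $\lambda=\log_2(N/h)$. The only moments that we use are
$$m_{i,x}=\int g_{L,x}\,d\mu_i\le\kappa h^d,\qquad x\in V_L.$$
An *agent* is a pair $j=(i,x)$ with $m_{i,x}>0$. Its weight is $m_j=m_{i,x}/N$, so $\sum_jm_j=1$.

### 2.1. The multilevel parametric formulation

Split $\{1,\dots,N\}$ recursively into two groups of nearly equal size. This gives a binary tree of depth $H=\lceil\log_2N\rceil$. For a non-root group $G$ with parent $G'$, let
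$$b_G(i)=N\bigl(\mathbf 1_G(i)/|G|-\mathbf 1_{G'}(i)/|G'|\bigr).$$
Then $\sum_ib_G(i)=0$ and $|b_G(i)|\le N$. For each $i$, at most $2H$ of the numbers $b_G(i)$ are nonzero.

Let $w_\ell=3d\Lambda\rho_\ell^2$. Let $\Theta$ be the set of arrays $\theta=(\theta_{\ell,v,G})$ with entries in $[0,1]$, indexed by $0\le\ell\le L$, $v\in V_\ell$ and non-root groups $G$. The transfers
$$\varphi_i^\theta=\sum_{\ell,v,G}w_\ell\,\theta_{\ell,v,G}\,b_G(i)\,g_{\ell,v}$$
are continuous and sum to zero. For $x\in\mathbb R^d$, define
$$F_i^\theta(x,z)=c_i(x,z)-\varphi_i^\theta(z),\qquad\psi_i^\theta(x)=\min_{z\in V_L}F_i^\theta(x,z),\qquad S_i^\theta=F_i^\theta-\psi_i^\theta .$$
We call $S_i^\theta$ the *regret*.

The level-$k$ part of $\varphi_i^\theta$ is bounded by $2HNw_k$, and $\Pi_\ell$ reproduces it when $k\le\ell$. With $B=5d\Lambda HN$, inequality (1.1) therefore gives
$$|\varphi_i^\theta|\le2B,\qquad \Pi_\ell F_i^\theta(x,\cdot)\le F_i^\theta(x,\cdot)+B\rho_\ell^2\qquad(\theta\in\Theta).\tag{2.1}$$

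Given lotteries $\pi=(\pi_j)$ on $V_L$, let $a_{i,\ell,v}=\sum_xm_{i,x}\sum_z\pi_{i,x}(z)g_{\ell,v}(z)$. The dual and primal objectives are
$$D(\theta)=\sum_{j=(i,x)}m_j\psi_i^\theta(x),\qquad P(\pi)=\sum_{j=(i,x)}m_j\sum_z\pi_j(z)c_i(x,z)+\sum_{\ell=0}^Lw_\ell\Bigl(1-\sum_v\min_ia_{i,\ell,v}\Bigr).$$
The last term charges for the failure of the market to clear at each level.

### 2.2. Construction of approximate matching equilibria

The function $u_i^\theta(x)=\Lambda|x|^2-\psi_i^\theta(x)$ is convex, as shown in Section 5.1. For $x\in V_L$, define the *sensitivity*
$$M_i^\theta(x)=1+\max_{t\in\{h,2h,4h,\dots,1\}}\ t^{-2}\sum_{k=1}^d\bigl[u_i^\theta(x+te_k)+u_i^\theta(x-te_k)-2u_i^\theta(x)\bigr],$$
and let $\bar M^\theta=\sum_{j=(i,x)}m_jM_i^\theta(x)$.

**Theorem 2.1 (Feasibility and certificate).** *For all $\theta\in\Theta$ and all lotteries $\pi$, we have $P(\pi)\ge D(\theta)$. In time $C\lambda(Nh^{-d}+\sum_j|\operatorname{supp}\pi_j|)$, one can construct $\nu\in\mathcal P(V_L)$ and lotteries $\tilde\pi$ such that*
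$$\gamma_i(dx,dz)=\sum_{v}g_{L,v}(x)\,\tilde\pi_{i,v}(dz)\,\mu_i(dx)$$
*is a coupling of $\mu_i$ and $\nu$ for every $i$. Moreover,*
$$\mathrm{dual}(\varphi^\theta)\ge\alpha^{\rm LB}:=D(\theta)-d\Lambda h^2/4,\qquad \mathrm{cost}(\gamma)\le\alpha^{\rm UB}:=2P(\pi)-D(\theta)+8d^2h^2\bar M^\theta .$$

### 2.3. The geometry of nearly optimal choices

Let $V^+=h\mathbb Z^d\cap[-1,2]^d$.

**Proposition 2.2.** *Fix $i$ and $\theta\in\Theta$, and omit them from the notation. For $0\le\ell\le L$, let $K_\ell(x)=\#\{z\in V_\ell:S(x,z)\le3B\rho_\ell^2\}$. Then:*

*(i) $M\le C/h$ and $\sum_{x\in V_L}M(x)\le C\lambda h^{-d}$. In particular, $\bar M^\theta\le C\lambda$.*

*(ii) If $x,z,z_0\in V_L$ and $S(x,z_0)=0$, then $|z-z_0|^2\le CM(x)\bigl(S(x,z)+h^2M(x)\bigr)$.*

*(iii) $\sum_{x\in V^+}K_\ell(x)\le CB^{d/2}h^{-d}$.*

*(iv) The sum of $K_\ell(x)^2$ over those $x\in V_L$ with $h^2M(x)<B\rho_\ell^2$ is at most $CB^dh^{-d}$.*

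**Remark 2.3.** The following example explains why the second moment in (iv) is needed. In the plane, about $h^{-1}$ agents may lie along a discontinuity of the best response. They can have sensitivity $h^{-1}$ and menus of $h^{-1/2}$ goods, in the sense of Section 3.1. Updating each of them $M$ times would cost $h^{-5/2}$ in total. Our solver updates each about $\sqrt M$ times, which costs $h^{-2}$. Statements (i) and (iv) control this work for all transfers $\varphi^\theta$.

## 3. Numerical method

The algorithm runs in epochs. An epoch starts from a parameter $\theta^\circ\in\Theta$, gives every agent a short menu of goods, and solves a regularized problem on these menus. Within an epoch, $F,\psi,S,M$ without superscript refer to $\theta^\circ$. For $j=(i,x)$, we write $M_j=M_i(x)$ and $f_j=h^2M_j$.

### 3.1. Menus

**Algorithm 1 (Construction of menus).**

1. Tabulate $\varphi^{\theta^\circ}$ on $V_L$.
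2. For every $i$ and $x\in V^+$, set $\mathcal C_0=V_0$ and do the following for $\ell=0,\dots,L$.
   - Let $\mathcal S_\ell$ consist of the $v\in\mathcal C_\ell$ with $F_i(x,v)\le\min_{\mathcal C_\ell}F_i(x,\cdot)+2B\rho_\ell^2$.
   - If $\ell<L$, let $\mathcal C_{\ell+1}$ consist of the nodes of $V_{\ell+1}$ within sup-distance $\rho_\ell$ of $\mathcal S_\ell$.
3. Compute $\psi_i(x)=\min_{\mathcal C_L}F_i(x,\cdot)$, and then the sensitivities.
4. For each agent $j$, let $\ell_j$ be the least $\ell\le L$ with $B\rho_\ell^2\le f_j$, or $L$ if there is none. Its menu is $\mathcal A_j=\bigcup_{\ell\le\ell_j}\mathcal C_\ell$.

**Proposition 3.1 (Properties of Algorithm 1).**

*(i) Algorithm 1 computes $\psi$ on $V^+$ exactly and runs in time $CN\lambda^2B^{d/2}h^{-d}$.*

*(ii) $\sum_j\sqrt{M_j}\,|\mathcal A_j|\le CN\lambda^{3/2}B^{d/2}h^{-d}$.*

*(iii) For every $j=(i,x)$ and $z\in V_L$, there is a lottery $\sigma$ on $\mathcal A_j$ such that*
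$$\sum_v\sigma(v)F_i^\theta(x,v)\le F_i^\theta(x,z)+S_i(x,z)+f_j\qquad\text{for all }\theta\in\Theta.$$

### 3.2. The restricted problem

Fix $j=(i,x)$ and put $s_k=2^kf_j$. Divide $\mathcal A_j$ into the classes
$$\mathcal A_{j,k}=\{z\in\mathcal A_j:\ s_k\le S_i(x,z)+f_j<2s_k\},\qquad k\ge0.$$
By (2.1), at most $C\lambda$ classes are nonempty. For a lottery $\sigma$ on $\mathcal A_j$ with class masses $q_k$, define
$$\omega_j(\sigma)=\frac1{\lambda_0}\sum_ks_k\Bigl[\frac{q_k^2}2+\sum_{z\in\mathcal A_{j,k}}\sigma(z)\log\frac{n_L\sigma(z)}{q_k}\Bigr],\qquad\lambda_0=1+\log n_L,$$
where terms with $\sigma(z)=0$ vanish. The inner sum lies in $[0,q_k\log n_L]$. Thus
$$0\le\omega_j(\sigma)\le\sum_z\sigma(z)\bigl(S_i(x,z)+f_j\bigr).\tag{3.1}$$

For $y\in\mathbb R^{\mathcal A_j}$, let $\mathrm{Resp}_j(y)$ be the lottery minimizing $\sum_z\sigma(z)(c_i(x,z)-y(z))+\omega_j(\sigma)$. It can be computed exactly in time $C\lambda|\mathcal A_j|$. Indeed, within class $k$ it is proportional to $\exp(\lambda_0(y(z)-c_i(x,z))/s_k)$. The class masses then minimize a separable quadratic on a simplex, which is done by sorting.

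Equip the parameter space with the inner product
$$\langle\theta,\theta'\rangle=\sum_\ell\frac{h^2}{n_\ell}\sum_{v,G}\theta_{\ell,v,G}\,\theta'_{\ell,v,G}$$
and its norm $\|\cdot\|$. Define linear maps $T_j$ into this space by $\langle\theta,T_j\sigma\rangle=-m_j\sum_z\sigma(z)\varphi_i^\theta(z)$. The restricted problem is
$$\min_{\pi_j\in\mathcal P(\mathcal A_j)}\ \max_{\theta\in\Theta}\ \Phi(\pi,\theta),\qquad\Phi=\sum_{j=(i,x)}m_j\Bigl[\sum_z\pi_j(z)F_i^\theta(x,z)+\omega_j(\pi_j)\Bigr]-\frac{\|\theta\|^2}2 .$$
The function $\Phi$ is continuous and convex-concave (see Section 5.5), so it has a saddle point $(\pi^*,\theta^*)$. For any $\theta$, write $\theta^+=(3\theta^\circ+\theta)/4$.

**Proposition 3.2 (Progress of an epoch).**
$$P(\pi^*)-D(\theta^\circ)\le4\bigl(D((\theta^*)^+)-D(\theta^\circ)\bigr)+C\lambda^2h^2 .$$

To approximate the saddle point, set
$$\tau_j=1+\bigl\lceil C\lambda^2\sqrt{NM_j}\bigr\rceil,\qquad W=\sum_j\tau_j,\qquad\beta=1-1/W.$$
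In the following algorithm, $y_j$ is agent $j$'s running estimate of the transfers on its menu.

**Algorithm 2 (Solution of the restricted problem).** Start with $y_j=0$, $\pi_j=\mathrm{Resp}_j(0)$, $U=\sum_jT_j\pi_j$ and $\theta=\eta=0$. Repeat the following $\lceil C\lambda W\rceil$ times, and return $(\pi,\theta)$.

1. Replace $\theta$ by $\beta\theta+(1-\beta)(U+\beta\eta)$, clipped coordinatewise to $[0,1]$.
2. Draw an agent $j=(i,x)$ with probability $\tau_j/W$.
3. Set $y_j\leftarrow(1-1/\tau_j)y_j+\varphi_i^\theta|_{\mathcal A_j}/\tau_j$ and $\hat\pi_j=\mathrm{Resp}_j(y_j)$.
4. Set $\eta\leftarrow(W/\tau_j)T_j(\hat\pi_j-\pi_j)$, then $U\leftarrow U+T_j(\hat\pi_j-\pi_j)$, and then $\pi_j\leftarrow\hat\pi_j$.

**Proposition 3.3 (Properties of Algorithm 2).** *Algorithm 2 can be implemented in expected time $C\lambda^3\sum_j\tau_j|\mathcal A_j|+CNh^{-d}$. Its output satisfies*
$$\mathbb E\Bigl[|P(\pi)-P(\pi^*)|+4\bigl|D(\theta^+)-D((\theta^*)^+)\bigr|\Bigr]\le h^2 .$$

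### 3.3. The complete algorithm

**Algorithm 3 (Computation of an ε-matching equilibrium).**

1. Choose the largest $h=2^{-L}\le1/(2d)$ with $C\lambda^2h^2\le\varepsilon$, and read the moments $m_{i,x}$.
2. Set $\theta^{(0)}=0$ and $R=\lceil C\lambda\rceil$.
3. For $r=0,\dots,R$, run Algorithms 1 and 2 with $\theta^\circ=\theta^{(r)}$. Denote the output by $(\pi^{(r)},\theta)$, and set $\theta^{(r+1)}=\theta^+$.
4. Apply Theorem 2.1 to $(\pi^{(R)},\theta^{(R)})$. If $\alpha^{\rm UB}-\alpha^{\rm LB}\le\varepsilon$, return the result. Otherwise, restart from Step 2.

## 4. Optimality

**Theorem 4.1 (Lower bound).** *For each $d\ge2$ there are $c,\varepsilon_0>0$ with the following property. Let $N\ge2$ and $0<\varepsilon\le\varepsilon_0$. Consider a randomized algorithm that accesses the type measures through adaptively chosen moments $\int g_{\ell,v}\,d\mu_i$ of arbitrary levels. Suppose that, on every instance of Application 1.3 with $\kappa=2$, it returns balanced continuous transfers with $\mathbb E[\alpha^\star-\mathrm{dual}(\varphi)]\le\varepsilon$. Then, on some instance, it reads at least $cN\varepsilon^{-d/2}$ moments in expectation.*

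Thus, up to logarithmic factors, the number of moments in Theorem 1.4 is optimal in both $N$ and ε, and the running time is optimal for every fixed $N$.

## 5. Proof of theoretical results

### 5.1. Proof of Proposition 2.2

Fix $i$ and $\theta$. For $z\in V_L$, let $p(x,z)=2\Lambda x-\nabla_xc(x,z)$. From $\psi(x+y)\le F(x+y,z)$ and (A2), we get
$$u(x+y)\ge u(x)-S(x,z)+\langle p(x,z),y\rangle+\tfrac\Lambda2|y|^2\qquad(x,y\in\mathbb R^d).\tag{5.1}$$
Taking $z$ with $S(x,z)=0$ shows that $u$ is strongly convex. In general, $p(x,z)\in\partial_{S(x,z)}u(x)$.

The function $\psi$ is a minimum of the functions $c(\cdot,z)$ plus constants. Hence $u$ is $C$-Lipschitz on $[-3,4]^d$, whatever the transfers. In particular, the sets $\partial_\delta u(x)$ lie in a fixed ball when $x\in[-1,2]^d$ and $\delta\le C$.

Adding the two defining inequalities gives
$$\langle p-p',x-x'\rangle\ge-2\delta\qquad\text{for }p\in\partial_\delta u(x),\ p'\in\partial_\delta u(x').\tag{5.2}$$

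We need two lemmas.

**Lemma 5.1.** *Let $x\in V_L$, $p\in\partial_\delta u(x)$ and $|y|_\infty\le h$. Then*
$$u(x+y)-u(x)-\langle p,y\rangle\le\delta+4d^2h^2M(x).$$
*Consequently, $p\in\partial_{2\delta+4d^2h^2M(x)}u(x+y)$.*

*Proof.* The left-hand side is a convex function $\chi(y)\ge-\delta$. Choose a dyadic $t\in[dh,2dh]$. Since $\chi(te_k)+\chi(-te_k)\le M(x)t^2$, both terms are at most $M(x)t^2+\delta$. As $|y|_1\le t$, the point $y$ is a convex combination of the points $\pm te_k$. This proves the first claim. For the second, note that for every $x'$,
$$u(x')\ge u(x)+\langle p,x'-x\rangle-\delta=u(x+y)+\langle p,x'-x-y\rangle-\delta-\chi(y).\qquad\square$$

**Lemma 5.2.** *For $0<\delta\le C$, we have $\int_{[-1,2]^d}\operatorname{vol}(\partial_\delta u(x))^2\,dx\le C\delta^d$.*

*Proof.* Let $X(p)=\{x':p\in\partial_\delta u(x')\}$. This is the set where $u-\langle p,\cdot\rangle$ is within $\delta$ of its minimum, so it has finite positive volume.

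Fix $x$. By (5.1), $K=\partial_\delta u(x)$ is a convex body. John's theorem [5] provides a point $p_0$ and a centered ellipsoid $E$ with $p_0+E\subseteq K\subseteq p_0+dE$.

Let $p\in p_0+E/2$. Then $p+E/2\subseteq K$. By (5.2), every $x'\in X(p)$ satisfies $\langle e,x'-x\rangle\le2\delta$ for all $e\in E/2$. Thus $X(p)\subseteq x+4\delta E^\circ$, where $E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $d$, so
$$\operatorname{vol}K\le C\delta^d/\operatorname{vol}X(p).$$

The points $p\in p_0+E/2$ fill at least a fraction $(2d)^{-d}$ of $K$. Integrating over them yields
$$(\operatorname{vol}K)^2\le C\delta^d\int\frac{\mathbf 1\{x\in X(p)\}}{\operatorname{vol}X(p)}\,dp .$$
Now integrate over $x\in[-1,2]^d$ and exchange the integrals. The integral in $x$ is at most 1, and it vanishes when $p$ lies outside a fixed ball. $\square$

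*Proof of (i).* Each second difference with step $t$ is at most $Ct$, so $M\le C/h$. Along a grid line in direction $e_k$, the sum of the second differences with step $t$ telescopes to $2t/h$ first differences, each of size at most $Ct$. There are at most $Ch^{1-d}$ lines. Hence each $t$ contributes at most $Ch^{-d}$ after division by $t^2$. Bound the maximum over $t$ by the sum. The bound on $\bar M$ follows from $m_{i,x}\le\kappa h^d$.

*Proof of (ii).* Let $M=M(x)$ and $\delta=S(x,z)+h^2M$. If $\delta>M$, the claim is trivial. Otherwise, let $t$ be the largest dyadic number not exceeding $\sqrt{\delta/M}$, so that $h\le t\le1$. Every $p\in\partial_\delta u(x)$ satisfies
$$u(x)-u(x-te_k)-\delta\le tp_k\le u(x+te_k)-u(x)+\delta .$$
Thus $p_k$ ranges over an interval of length at most $Mt+2\delta/t\le5\sqrt{M\delta}$. Apply this to $p(x,z)$ and $p(x,z_0)$, and use (A3).

For (iii) and (iv), let $\delta=3B\rho_\ell^2$. If $\delta>1$, then $K_\ell\le n_\ell\le CB^{d/2}$ and both claims follow. So assume $\delta\le1$.

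*Proof of (iii).* Consider the pairs $(x,z)\in V^+\times V_\ell$ with $S(x,z)\le\delta$, and write $p=p(x,z)$. The points $x+p$ are covered by $C\delta^{-d/2}$ cubes of side $\sqrt\delta$. By (5.2), two pairs belonging to the same cube satisfy
$$|x-x'|^2+|p-p'|^2\le(d+4)\delta .$$
Each cube therefore accounts for at most $C(\sqrt\delta/h)^d$ values of $x$. For each of these, (A3) allows at most $C(\sqrt\delta/\rho_\ell)^d$ values of $z$. Multiplying the three bounds proves (iii).

*Proof of (iv).* Let $h^2M(x)<B\rho_\ell^2$. If $S(x,z)\le\delta$, then (5.1) shows that $\partial_{2\delta}u(x)$ contains the ball of radius $\sqrt{2\Lambda\delta}$ around $p(x,z)$. By (A3), it therefore contains $K_\ell(x)$ disjoint open balls of radius $\rho_\ell/(2\Lambda)$.

By Lemma 5.1, these balls also lie in $\partial_{\delta'}u(x+y)$ for $|y|_\infty\le h/2$, where $\delta'=(4+4d^2)\delta$. Hence
$$K_\ell(x)^2\le C\rho_\ell^{-2d}h^{-d}\int_{|y|_\infty\le h/2}\operatorname{vol}(\partial_{\delta'}u(x+y))^2\,dy .$$
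Sum over $x$ and apply Lemma 5.2. $\square$

### 5.2. Proof of Theorem 2.1

*Clearing the market.* Each agent first draws a good from $\pi_j$. We then process the levels $\ell=L,\dots,0$. Let $r_{i,\ell}(v)$ be the mass of category $i$ that is still moving and is located at $v\in V_\ell$. Initially, $r_{i,L}(v)=a_{i,L,v}$.

An agent of category $i$ located at $v$ stops with probability $\min_{i'}r_{i',\ell}(v)/r_{i,\ell}(v)$, independently of its past. Otherwise, if $\ell\ge1$, it moves to $v'\in V_{\ell-1}$ with probability $g_{\ell-1,v'}(v)$. If $\ell=0$, it moves to the origin and stops.

Let $\tilde\pi_j$ be the law of the final good. At every stage and node, the same mass stops in each category. Hence all categories have the same final distribution $\nu$.

We claim that $r_{i,\ell}(v)-a_{i,\ell,v}$ does not depend on $i$. This holds at level $L$. If it holds at level $\ell$, the mass leaving $v$ is $a_{i,\ell,v}-\min_{i'}a_{i',\ell,v}$. The identity $\sum_vg_{\ell-1,v'}(v)a_{i,\ell,v}=a_{i,\ell-1,v'}$ then gives the claim at level $\ell-1$.

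It follows that the total mass leaving level $\ell$ is $1-\sum_v\min_ia_{i,\ell,v}$ in each category. By (1.1), a move from level $\ell\ge1$ raises the expected cost by at most $d\Lambda\rho_\ell^2/2\le w_\ell$. By (A2), the move to the origin raises it by at most $3d\Lambda=w_0$. Therefore
$$\sum_{j=(i,x)}m_j\sum_z\tilde\pi_j(z)c_i(x,z)\le P(\pi).$$
The transfers cancel against the common distribution $\nu$, so
$$0\le\sum_{j=(i,x)}m_j\sum_z\tilde\pi_j(z)S_i^\theta(x,z)\le P(\pi)-D(\theta).\tag{5.3}$$

An agent starting at $z$ can occupy at level $\ell$ only the at most $2^d$ nodes with $g_{\ell,v}(z)>0$. This gives the time bound. The marginals of $\gamma_i$ are $\mu_i$ and $\sum_vm_{i,v}\tilde\pi_{i,v}=\nu$.

*The lower bound.* Omit $i$ and $\theta$. We have $\Pi_L\varphi=\varphi$. Applying (1.1) first in $z$ and then in $x$ gives
$$\min_{z\in\mathcal Z}F(x,z)\ge\psi(x)-d\Lambda h^2/8\ge\Pi_L\psi(x)-d\Lambda h^2/4 .$$
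Integrate against $\mu_i$ and average over $i$.

*The upper bound.* Suppose that $g_{L,v}(x)>0$ and $z\in V_L$. By (A2) and Lemma 5.1,
$$S(x,z)\le S(v,z)+u(x)-u(v)-\langle p(v,z),x-v\rangle\le2S(v,z)+4d^2h^2M(v).$$

Next, take $p\in\partial_0u(v)$. Apply Lemma 5.1 at each node $v'$ with $g_{L,v'}(x)>0$, and average with these weights. This gives
$$\Pi_Lu(x)\le u(v)+\langle p,x-v\rangle+4d^2h^2M(v)\le u(x)+4d^2h^2M(v).$$
Since $|\cdot|^2$ is convex, it follows that $\psi(x)\le\Pi_L\psi(x)+4d^2h^2M(v)$.

Finally, $\mathrm{cost}(\gamma)=N^{-1}\sum_i\int(S_i+\psi_i)\,d\gamma_i$. The two estimates and (5.3) bound this by $2(P-D)+D+8d^2h^2\bar M$. $\square$

### 5.3. Proof of Proposition 3.1

Fix $i$ and $x$, and write $S(z)=S_i(x,z)$. By (2.1), for all $z\in V_L$ and all $\ell$,
$$\text{some }v\in V_\ell\text{ has }g_{\ell,v}(z)>0\text{ and }S(v)\le S(z)+B\rho_\ell^2.\tag{5.4}$$

We show by induction that $\mathcal S_\ell$ contains every $z\in V_\ell$ with $S(z)\le2B\rho_\ell^2$. Such a point passes the test in Step 2, so it suffices to show that $z\in\mathcal C_\ell$. This is clear for $\ell=0$. For $\ell\ge1$, (5.4) provides $v\in V_{\ell-1}$ within sup-distance $\rho_{\ell-1}$ of $z$ with $S(v)\le\frac32B\rho_{\ell-1}^2$. By induction $v\in\mathcal S_{\ell-1}$, so $z\in\mathcal C_\ell$.

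In particular, $\mathcal C_L$ contains all minimizers, so $\psi$ is computed exactly. Applying (5.4) to a minimizer gives $\min_{\mathcal C_\ell}S\le B\rho_\ell^2$. Hence $S\le3B\rho_\ell^2$ on $\mathcal S_\ell$, and $|\mathcal C_{\ell+1}|\le5^dK_\ell(x)$. Proposition 2.2(iii) now gives the time bound in (i).

For $\ell<\ell_j$, we have $f_j<B\rho_\ell^2$. Proposition 2.2(iv) therefore gives $\sum_j|\mathcal A_j|^2\le CN\lambda^2B^dh^{-d}$. Together with Proposition 2.2(i) and the Cauchy–Schwarz inequality, this proves (ii).

For (iii), let $\ell$ be the least level such that $B\rho_\ell^2<S(z)$ or $\ell=\ell_j$. Put $\sigma(v)=g_{\ell,v}(z)$. If $\ell=L$, then $\sigma$ is the point mass at $z$. Otherwise, $B\rho_\ell^2\le S(z)+f_j$, and the required inequality follows from (2.1).

It remains to check that $\sigma$ is supported on $\mathcal C_\ell$. This is clear if $\ell=0$. If $\ell\ge1$, then $S(z)\le B\rho_{\ell-1}^2$, so (5.4) gives $v'\in\mathcal S_{\ell-1}$ with $|v'-z|_\infty<2\rho_\ell$. Every $v$ in the support of $\sigma$ then satisfies $|v-v'|_\infty<3\rho_\ell$. This distance is a multiple of $\rho_\ell$, so it is at most $\rho_{\ell-1}$. $\square$

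### 5.4. Proof of Proposition 3.2

For each $(\ell,v)$, choose a category $i^*$ minimizing $a_{i,\ell,v}$ for the lotteries $\pi^*$, and set $\bar\theta_{\ell,v,G}=\mathbf 1_G(i^*)$. Along the path from $i^*$ to the root, the sum telescopes:
$$\sum_{G\ni i^*}b_G(i)=N\mathbf 1\{i=i^*\}-1.$$
Since $\sum_va_{i,\ell,v}=1$, we obtain
$$\sum_jm_j\sum_z\pi_j^*(z)F_i^{\bar\theta}(x,z)=P(\pi^*),\qquad\|\bar\theta\|^2\le(L+1)Hh^2 .$$
As $\omega_j\ge0$, it follows that
$$\Phi(\pi^*,\theta^*)\ge\Phi(\pi^*,\bar\theta)\ge P(\pi^*)-C\lambda^2h^2.\tag{5.5}$$

Now let $\theta'=(\theta^*)^+$. For each $j=(i,x)$, let $z$ minimize $F_i^{\theta'}(x,\cdot)$ on $V_L$, and let $\sigma_j$ be the lottery of Proposition 3.1(iii). Use that statement with $\theta^*$ and with $\theta^\circ$. Together with (3.1), this gives
$$\sum_v\sigma_j(v)F_i^{\theta^*}(x,v)+\omega_j(\sigma_j)\le F_i^{\theta^*}(x,z)+3S_i(x,z)+3f_j=4\psi_i^{\theta'}(x)-3\psi_i(x)+3f_j .$$
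Hence
$$\Phi(\pi^*,\theta^*)\le\Phi(\sigma,\theta^*)\le4D(\theta')-3D(\theta^\circ)+3h^2\bar M.$$
Combine this with (5.5) and $\bar M\le C\lambda$. $\square$

### 5.5. Proof of Proposition 3.3

*Step 1: strong convexity.* Consider the bracket in $\omega_j$ for one class, at a strictly positive $\sigma$ with class mass $q\le1$. Let $\xi$ be a direction on this class, with sum $\bar\xi$. The second derivative in that direction is
$$\bar\xi^2+\sum_z\frac{(\xi(z)-\sigma(z)\bar\xi/q)^2}{\sigma(z)}\ \ge\ \bar\xi^2+|\xi-\sigma\bar\xi/q|_1^2\ \ge\ \tfrac12|\xi|_1^2 .$$
By continuity, the resulting strong convexity holds on the whole simplex.

Let $\Omega_j(\sigma)=m_j[\sum_z\sigma(z)c_i(x,z)+\omega_j(\sigma)]$. If $\sigma'=\mathrm{Resp}_j(y)$, then $m_jy$ is a subgradient of $\Omega_j$ at $\sigma'$ on the simplex. Define the associated Bregman divergence by
$$\mathfrak B_j(\sigma|\sigma')=\Omega_j(\sigma)-\Omega_j(\sigma')-m_j\sum_zy(z)(\sigma-\sigma')(z),$$
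where $y$ is always the vector that produced $\sigma'$. Let $\xi=\sigma-\sigma'$, and let $\xi_k$ be its restriction to class $k$. Then
$$\mathfrak B_j(\sigma|\sigma')\ge\frac{m_j}{4\lambda_0}\sum_ks_k|\xi_k|_1^2 .\tag{5.6}$$

*Step 2: the effect of one agent on the market.* Let $z_0$ have zero regret for $j$, and put $I=\sum_z|\xi(z)|\,|z-z_0|$. By Proposition 2.2(ii), $|z-z_0|^2\le CM_js_k$ on class $k$. There are at most $C\lambda$ classes, so the Cauchy–Schwarz inequality and (5.6) give
$$m_jI^2\le C\lambda^2M_j\,\mathfrak B_j(\sigma|\sigma').$$

The map $z\mapsto(g_{\ell,v}(z))_v$ is $C/\rho_\ell$-Lipschitz, and $\xi$ has sum zero. Therefore
$$\|T_j\xi\|^2\le Cm_j^2HN^2\sum_\ell\frac{n_\ell}{h^2}\,\frac{w_\ell^2}{\rho_\ell^2}\,I^2\le Cm_j^2N^2\lambda^2h^{-d}I^2 .$$
The last inequality uses $\sum_\ell\rho_\ell^{2-d}\le(L+1)h^{2-d}$, which holds because $d\ge2$. Since $m_j\le\kappa h^d/N$, the choice of $\tau_j$ yields
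$$\|T_j(\sigma-\sigma')\|^2\le CN\lambda^4M_j\,\mathfrak B_j(\sigma|\sigma')\le\tau_j(\tau_j-1)\,\mathfrak B_j(\sigma|\sigma').\tag{5.7}$$

*Step 3: linear convergence.* Let superscript $t$ denote the state after $t$ iterations, and let $\mathbb E_t$ be the conditional expectation given this state. Note that the state determines $\theta^{t+1}$. For each $j$, let $\hat y_j,\hat\pi_j$ be the values that would result if $j$ were drawn next. Write
$$\hat U=\sum_jT_j\hat\pi_j,\qquad U^*=\sum_jT_j\pi_j^*,\qquad\mathfrak B^t=\sum_j\mathfrak B_j(\pi_j^*|\pi_j^t),\qquad\zeta^t=\theta^t-\theta^*.$$

Expanding the divergences and using the update of $y_j$ gives
$$\begin{aligned}&\tau_j\mathfrak B_j(\pi_j^*|\hat\pi_j)+(\tau_j-1)\bigl[\mathfrak B_j(\hat\pi_j|\pi_j^t)-\mathfrak B_j(\pi_j^*|\pi_j^t)\bigr]\\&\qquad=\Omega_j(\pi_j^*)-\Omega_j(\hat\pi_j)+\langle\theta^{t+1},T_j(\pi_j^*-\hat\pi_j)\rangle\le\langle\zeta^{t+1},T_j(\pi_j^*-\hat\pi_j)\rangle .\end{aligned}$$
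The inequality holds because $\pi_j^*$ minimizes $\Omega_j+\langle\theta^*,T_j\cdot\rangle$.

Since $W\ge2$, (5.7) implies
$$\sum_j(\tau_j-1)\mathfrak B_j(\hat\pi_j|\pi_j^t)\ge\frac{\mathbb E_t\|\eta^{t+1}\|^2}{W}\ge\frac{\mathbb E_t\|\eta^{t+1}\|^2}{2(W-1)}.$$
Summing over $j$, we obtain
$$W\,\mathbb E_t\mathfrak B^{t+1}-(W-1)\mathfrak B^t+\frac{\mathbb E_t\|\eta^{t+1}\|^2}{2(W-1)}\le\langle\zeta^{t+1},U^*-\hat U\rangle.\tag{5.8}$$

The point $\theta^{t+1}$ maximizes over $\Theta$ the $W$-strongly concave function
$$\langle\theta,U^t+\beta\eta^t\rangle-\tfrac12\|\theta\|^2-\tfrac{W-1}2\|\theta-\theta^t\|^2,$$
while $\theta^*$ maximizes $\langle\theta,U^*\rangle-\frac12\|\theta\|^2$. Comparing the two points in both problems gives
$$\tfrac W2\|\zeta^{t+1}\|^2+\tfrac{W-1}2\bigl(\|\zeta^{t+1}-\zeta^t\|^2-\|\zeta^t\|^2\bigr)\le\langle\zeta^{t+1},U^t+\beta\eta^t-U^*\rangle.\tag{5.9}$$

Add (5.8) and (5.9). Use $\hat U-U^t=\mathbb E_t\eta^{t+1}$ and
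$$\beta\langle\zeta^{t+1}-\zeta^t,\eta^t\rangle\le\frac{W-1}2\|\zeta^{t+1}-\zeta^t\|^2+\frac{\beta\|\eta^t\|^2}{2(W-1)} .$$
The result is $\mathbb E_tY_{t+1}\le\beta Y_t$, where
$$Y_t=W\mathfrak B^t+\frac W2\|\zeta^t\|^2+\langle\zeta^t,\eta^t\rangle+\frac{\|\eta^t\|^2}{2(W-1)}\ \ge\ \mathfrak B^t+\frac12\|\zeta^t\|^2 .$$

By (2.1), (3.1) and Proposition 2.2(i), $Y_0$ is at most a fixed power of $N/h$. Moreover, (5.6) and $s_k\ge h^2$ give
$$|P(\pi^t)-P(\pi^*)|\le CN\sum_jm_j|\pi_j^t-\pi_j^*|_1\le CN\lambda h^{-1}\sqrt{\mathfrak B^t}.$$
We also have
$$|D(\theta)-D(\theta')|\le2B|\theta-\theta'|_\infty\le CBh^{-1-d/2}\|\theta-\theta'\|.$$
Since $\beta^t\le e^{-t/W}$, the claimed accuracy is reached after $C\lambda W$ iterations.

*Step 4: implementation.* Updating agent $j$ reads or changes only $C\lambda^2|\mathcal A_j|$ coordinates of $\theta$, $U$ and $\eta$. Suppose that, for $r$ consecutive iterations, a coordinate of $U$ is constant and the same coordinate of $\eta$ is zero. Then that coordinate of $\theta$ moves monotonically toward $U$ and ends at $\beta^r\theta+(1-\beta^r)U$, clipped to $[0,1]$.

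We therefore store a time stamp for each coordinate and bring the coordinate up to date only when it is needed. The work charged to an update of $j$ is $C\lambda^2|\mathcal A_j|$, and $j$ is drawn at most $C\lambda\tau_j$ times in expectation. Initialization and the final update of all $CNh^{-d}$ coordinates fit within the stated bound. $\square$

### 5.6. Proof of Theorem 1.4 and Corollary 1.5

Let
$$\Delta_r=\max_\Theta D-D(\theta^{(r)}),\qquad J_r=P(\pi^{(r)})-D(\theta^{(r)}).$$
Theorem 2.1 gives $0\le\Delta_r\le J_r$. Also $\Delta_0\le C$, because the costs are bounded on the cube and the transfers are balanced. By Propositions 3.2 and 3.3,
$$\mathbb E\Delta_r\le\mathbb EJ_r\le4(\mathbb E\Delta_r-\mathbb E\Delta_{r+1})+C\lambda^2h^2 .$$
Hence $\mathbb E\Delta_{r+1}\le\frac34\mathbb E\Delta_r+C\lambda^2h^2$. After $R=\lceil C\lambda\rceil$ epochs, both $\mathbb E\Delta_R$ and $\mathbb EJ_R$ are at most $C\lambda^2h^2$.

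Using $\bar M\le C\lambda$ and the choice of $h$, we obtain $\mathbb E[\alpha^{\rm UB}-\alpha^{\rm LB}]\le\varepsilon/2$. Each run thus succeeds with probability at least $1/2$. By Theorem 2.1, every returned result has the stated properties.

By Propositions 3.1 and 3.3, an epoch takes expected time at most
$$C\lambda^5\sqrt N\cdot N\lambda^{3/2}B^{d/2}h^{-d}.$$
A run has at most $C\lambda$ epochs. Since $B\le CN\lambda$, $h^{-2}\le C\lambda^2/\varepsilon$ and $\lambda\le C\log(N/\varepsilon)$, the time bound follows. The algorithm reads $Nn_L$ moments.

For the corollary, take $\varepsilon=1/n$. Then $h$ is at most the side of a pixel, so each moment is computed from at most four pixel values. $\square$

### 5.7. Proof of Theorem 4.1

*The instances.* Fix a nonzero smooth function $\chi$ with compact support in $(-\frac12,\frac12)^d$. Choose it even in each coordinate, with Hessian of operator norm at most $1/(4d)$. Partition the unit cube into dyadic cubes $Q$ of side $r$ and centers $z_Q$, and let $\chi_Q(z)=r^2\chi((z-z_Q)/r)$.

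For $a=1,\dots,\lfloor N/2\rfloor$, draw independent uniform signs $\sigma_{a,Q}$ and put $\chi_a=\sum_Q\sigma_{a,Q}\chi_Q$. Let $Z$ be uniform on the unit cube. Define $\mu_{2a-1}$ and $\mu_{2a}$ as the laws of $Z+\nabla\chi_a(Z)$ and $Z-\nabla\chi_a(Z)$. If $N$ is odd, let $\mu_N$ be the law of $Z$. These maps are diffeomorphisms that preserve each $Q$. Their Jacobians are at least $3/4$, so (A1) holds with $\kappa=2$.

Assign the good $Z$ to each of these types. Use the balanced transfers $-\chi_a$ and $+\chi_a$ for the two categories of pair $a$, and $0$ for the unpaired category. Every agent's net cost is then convex in $z$ and stationary at $Z$. This allocation $\gamma^\star$ is therefore optimal.

*The loss from an unknown sign.* For any balanced $\varphi$, the loss $\alpha^\star-\mathrm{dual}(\varphi)$ is the average regret under $\gamma^\star$, where regret is now measured against all goods in $\mathcal Z$. Let $R_{a,Q}^\pm(\varphi)\ge0$ be the integral over $z\in Q$ of the regret of the type $z\pm\nabla\chi_Q(z)$ of category $2a-1$ at the good $z$. These quantities depend on $\varphi$ but not on the signs, and
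$$\alpha^\star-\mathrm{dual}(\varphi)\ge\frac1N\sum_{a,Q}R_{a,Q}^{\sigma_{a,Q}}(\varphi).$$

Since $\nabla\chi$ is not identically zero, there are a unit vector $e$ and a constant $s_0>0$ with the following property. With $s=s_0r$, each $Q$ contains a ball $O$ of radius $s$ and its translate $O+se$, and $\langle\nabla\chi_Q,e\rangle\ge2s$ on both.

For the sign $+$, consider the deviation from $z\in O$ to $z+se$. For the sign $-$, consider the deviation from $z\in O+se$ to $z-se$. Each lowers the cost by at least $2s^2-s^2/2\ge s^2$. The changes in the transfer cancel when the two integrals are added. Hence, for a constant $c_1>0$ depending only on $d$,
$$R_{a,Q}^+(\varphi)+R_{a,Q}^-(\varphi)\ge2s^2\operatorname{vol}O=c_1r^{d+2}.$$

*The information in a moment.* A hat function with $\rho_\ell\ge r$ is multilinear on each $Q$. The restriction of $\mu_i$ to $Q$ has mass $r^d$ and is symmetric in each coordinate about $z_Q$. Such a moment therefore does not depend on the signs. A finer moment depends on at most $2^d$ signs, which we reveal to the algorithm.

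Suppose that the expected number of moments read is at most $2^{-d-1}\lfloor N/2\rfloor r^{-d}$. Then at least half of the signs remain unrevealed in expectation. Given everything that the algorithm has seen, these signs are uniform. Consequently,
$$\mathbb E[\alpha^\star-\mathrm{dual}(\varphi)]\ge\frac{\lfloor N/2\rfloor}{4N}\,c_1r^2\ge\frac{c_1r^2}{12}.$$
For small ε, choose a dyadic $r$ with $\varepsilon<c_1r^2/12\le4\varepsilon$. The last inequality then contradicts the assumed accuracy. Thus the algorithm reads at least $cN\varepsilon^{-d/2}$ moments in expectation on some instance. $\square$
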